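# Sharper Projection Results for the k-Partition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *k-partition problem* has two classical integer programming formulations, known as 'node-and-edge' and 'edge-only'. Fairbrother and Letchford proved that the node-and-edge polytope of an $n$-node graph is a projection of a face of the edge-only polytope of a larger graph. Their face has codimension $n+\binom k2$. We show that, for every $k\ge3$, a *facet* suffices, with a number of added nodes that depends only on $k$. The facets of the node-and-edge polytope are then in bijection with the neighbours of this facet, apart from certain non-negativity constraints. We also show that codimension one is best possible at polynomial size. For fixed $k\ge 3$, obtaining the node-and-edge polytope as an affine image of a whole edge-only polytope (with the same $k$) takes a number of nodes exponential in the maximum degree. For complete graphs, the number needed is $2^{\Theta(n)}$. Finally, we answer a question of Fairbrother and Letchford on projected facets in the negative, and give three conditions under which facets are preserved.

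**Keywords:** graph partitioning; polyhedral combinatorics; critical graphs; Grothendieck's inequality.

## 1 Introduction

In the *k-partition problem* (k-PP), the nodes of an edge-weighted graph $G=(V,E)$ must be divided into at most $k$ clusters, so as to minimise the total weight of the edges inside clusters. The problem contains both max-cut and graph colouring, and is therefore $\mathcal{NP}$-hard.

Chopra and Rao [3] gave two 0-1 formulations, which lead to a node-and-edge polytope $P^{xy}(G,k)$ and an edge-only polytope $P^y(G,k)$. The first records the label of each node's cluster, whereas the second records only which adjacent nodes share a cluster. Fairbrother and Letchford [6] recovered the labels by adding $k$ dummy nodes and forcing them into different clusters. This exhibits $P^{xy}(G,k)$ as a projection of a face of an edge-only polytope, and so transfers valid inequalities. The face has large codimension, however, and the behaviour of facets was left open.

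Our main results strengthen their theorem as follows, for $k\ge3$.

- There is a graph on $O(k^5)$ nodes whose attachment to any $G$ gives an edge-only polytope with a *facet* isomorphic to the product of $P^{xy}(G,k)$ and a simplex (Theorem 1). This yields a one-to-one correspondence for facets (Theorem 4).
- If general affine maps are allowed, a facet and $2k-1$ added nodes suffice. In particular, $P^{xy}(K_n,k)$ is an affine image of a facet of $P^y(K_{n+2k-1},k)$ (Theorem 2).
- The facet cannot be replaced by the whole polytope at polynomial size. For fixed $k$, if $P^{xy}(G,k)$ is an affine image of $P^y(H,k)$, then $H$ has $2^{\Omega(\Delta)}$ nodes, where $\Delta$ is the maximum degree of $G$. On the other hand, $2^{O(n)}$ nodes always suffice (Theorem 3).

The last result separates $k\ge3$ from the max-cut case $k=2$, in which one added node is enough and no face is needed.

Section 2 covers earlier work, Section 3 contains the projection results, and Section 4 draws their consequences for facets. Section 5 lists open questions. The two longer proofs are in the appendices.

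Throughout, $n=|V|\ge1$ and $[k]=\{1,\dots,k\}$; we do not require $k\le n$. For a vector $y$ and an index set $F$, we write $y(F)=\sum_{e\in F}y_e$. A *colouring* is any map from the nodes of a graph to $[k]$, and its colour classes are the clusters. An edge is *bad* if its ends have the same colour, and a colouring is *proper* if no edge is bad. A graph is *critical* if it has no proper colouring but each of its proper subgraphs has one. A *root* of a valid inequality is a colouring that satisfies it at equality.

## 2 Literature Review

Subsection 2.1 recalls the two polytopes, Subsection 2.2 the known projection and lifting results, and Subsection 2.3 the tools that we borrow from other areas.

### 2.1 The two formulations

Given a colouring of $G$, let $x_{vc}\in\{0,1\}$ indicate that node $v$ has colour $c$, and let $y_e\in\{0,1\}$ indicate that edge $e$ is bad. The convex hull of the pairs $(x,y)$ is $P^{xy}(G,k)$, and that of the vectors $y$ is $P^y(G,k)$. Every point of $P^{xy}(G,k)$ satisfies $x\ge0$ and

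$$\sum_{c=1}^k x_{vc}=1\qquad(v\in V),\tag{1}$$

$$|y_{uv}-x_{vc}|\le1-x_{uc}\qquad(u,v\text{ adjacent},\ c\in[k]).\tag{2}$$

By (1), deleting the variables $x_{vk}$ gives an affinely isomorphic copy of $P^{xy}(G,k)$, which we call $\hat P(G,k)$.

For $k\ge2$, both $\hat P(G,k)$ and $P^y(G,k)$ are full-dimensional (see also [3]). Indeed, suppose that an affine function vanishes on all colourings. Let the ends of an edge range over two colours, with the other nodes fixed. The alternating sum of the four values shows that the edge has coefficient zero. Recolouring single nodes then does the same for the $x$ variables.

For $k\ge3$, the following inequalities define facets of $P^y(G,k)$ (see [3] and [6, Lemma 1]):

- the *triangle* inequalities $y_{uv}+y_{uw}-y_{vw}\le1$, for each triangle of $G$;
- the *clique* inequalities $\sum_{\{u,v\}\subseteq C}y_{uv}\ge|C|-k$, for each clique $C$ with $k<|C|<2k$.

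More recently, Wang and Hijazi [15] reduced the size of the edge formulation by means of chordal extensions, and Fakhimi *et al.* [7] compared the continuous relaxations of several formulations.

### 2.2 Projection and lifting

Let $G^s$ be obtained from $G$ by adding a clique of *dummy* nodes $d_1,\dots,d_s$, each adjacent to all of $V$. Theorem 1 of [6] concerns the face of $P^y(G^k,k)$ on which no edge between dummy nodes is bad. It states that this face becomes $P^{xy}(G,k)$ when those edges are dropped and $y_{vd_c}$ is renamed $x_{vc}$. By the dimensions above, the face has codimension $n+\binom k2$. The same operations turn a valid inequality into a *projected* inequality. It is asked in [6] whether a facet of $P^y(G^k,k)$ always projects to a facet of $P^{xy}(G,k)$.

For $k=2$, the connection is a form of the isomorphism between cut and Boolean quadric polytopes [4]. Theorems on the survival of facets when nodes are added are known for cut polytopes [5] and clique partitioning polytopes [2].

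Lower bounds on extended formulations, such as those in [8], count the facets of an arbitrary polytope that projects onto a given one. Our lower bound instead counts the nodes of an edge-only polytope. It applies even when $G$ is a star, for which $P^{xy}(G,k)$ has a compact extended formulation.

### 2.3 Tools from other areas

Greenwell and Lovász [10] characterised the subgraphs of critical graphs in terms of the colourability of their edge contractions. The last step of Appendix A is an instance of their result, which we prove directly in order to bound the size.

We also use two published inequalities.

- *Grothendieck's factorisation theorem* [13, Theorem 2.1]. Let $M$ be a real square matrix with $|s^TMt|\le\omega$ for all $s,t$ having entries in $[-1,1]$. Then there are probability vectors $\lambda,\lambda'$ such that, for all real $s,t$,
$$|s^TMt|\le2\omega\Big(\sum_i\lambda_is_i^2\Big)^{1/2}\Big(\sum_j\lambda'_jt_j^2\Big)^{1/2}.$$
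- *The matrix Hoeffding inequality* [14, Theorem 1.3]. Let $B_1,\dots,B_r$ be independent random symmetric matrices of order $N$, with mean zero and spectral norm at most $L$. For $t\ge0$, the probability that $\lambda_{\max}(\sum_iB_i)\ge t$ is at most $N\exp(-t^2/(8rL^2))$.

Aaronson *et al.* [1] applied Grothendieck's theorem to bounded quadratic polynomials in the setting of quantum query complexity. The final step of our lower bound follows the pattern of the bounds for random access codes [12] and two-query locally decodable codes [11].

## 3 The Projection Results

We reduce the codimension to one in Subsections 3.1 and 3.2, and examine codimension zero in Subsection 3.3.

### 3.1 From a face to a facet

A first, easy, observation is that the last dummy node in [6] is superfluous.

**Proposition 1** *Let $k\ge2$. The face of $P^y(G^{k-1},k)$ on which no edge between dummy nodes is bad becomes $\hat P(G,k)$ when those edges are dropped and $y_{vd_c}$ is renamed $x_{vc}$. If $n>\binom{k-2}2$ and $H$ has fewer than $n+k-1$ nodes, then $P^{xy}(K_n,k)$ is not an affine image of any face of $P^y(H,k)$.*

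**Proof.** On the stated face, the colours can be permuted so that $d_c$ has colour $c$ for all $c<k$. Then $y_{vd_c}=x_{vc}$, and the colouring of $G$ is unrestricted. For the second claim,
$$\dim P^y(H,k)\le\binom n2+n(k-2)+\binom{k-2}2<\binom n2+n(k-1)=\dim P^{xy}(K_n,k).\qquad\square$$

This face has codimension $\binom{k-1}2$. It is the whole polytope for $k=2$ and a facet for $k=3$. For larger $k$, we need a single facet to keep all pairs of dummy nodes apart.

**Definition 1** *Let $2\le s\le k$. An "$s$-frame" is a critical graph with distinguished nodes $d_1,\dots,d_s$ that receive distinct colours in every colouring with exactly one bad edge.*

Thus every edge of a frame is needed to prevent a proper colouring, yet no single edge is needed to separate the distinguished nodes.

**Lemma 1** *For $k\ge3$ and $2\le s\le k$, there is an $s$-frame with $O(k^5)$ nodes.*

**Proof.** See Appendix A. $\square$

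**Definition 2** *Fix the $(k-1)$-frame given by Lemma 1, and let $F$ be its edge set. The "framed graph" $G^*$ is the disjoint union of $G$ and this frame, together with the edges $\{v,d_c\}$ for $v\in V$ and $c<k$.*

Let $\Sigma$ be the simplex whose vertices are the unit vectors of $\mathbb R^F$.

**Theorem 1** *For every graph $G$ and every $k\ge3$, the inequality $y(F)\ge1$ defines a facet $\Phi$ of $P^y(G^*,k)$. When $y_{vd_c}$ is renamed $x_{vc}$ for $v\in V$ and $c<k$, we have*
$$\Phi=\hat P(G,k)\times\Sigma .$$
*In particular, deleting the coordinates in $F$ projects $\Phi$ onto $\hat P(G,k)\cong P^{xy}(G,k)$.*

**Proof.** The inequality is valid because the frame has no proper colouring. In a root, exactly one edge of $F$ is bad, so $d_1,\dots,d_{k-1}$ have distinct colours. Permuting colours does not change $y$, so we may assume that $d_c$ has colour $c$. Then $y_{vd_c}=x_{vc}$, and the root gives a point of $\hat P(G,k)\times\Sigma$.

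Conversely, take any colouring of $G$ and any $f\in F$. By criticality, the frame has a colouring whose only bad edge is $f$. Permute its colours so that $d_c$ has colour $c$, and combine it with the colouring of $G$. Every vertex of $\hat P(G,k)\times\Sigma$ arises in this way.

Finally, $\hat P(G,k)$ is full-dimensional and $\Sigma$ has codimension one, so $\Phi$ is a facet. $\square$

### 3.2 Keeping the graph complete

The edge formulation of [3] is stated for complete graphs, and $G^*$ is not complete. If the projection may average variables, an ordinary clique facet does the job.

**Theorem 2** *Let $k\ge3$, and let $\Psi$ be the facet of $P^y(G^{2k-1},k)$ defined by the clique inequality on the dummy nodes. The affine map that retains $y_e$ for $e\in E$ and sets*
$$x_{vc}=\tfrac12\big(y_{v,d_{2c-1}}+y_{v,d_{2c}}\big)\quad(c<k),\qquad x_{vk}=1-\sum_{c<k}x_{vc}$$
*takes $\Psi$ onto $P^{xy}(G,k)$.*

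**Proof.** We have $\binom p2\ge p-1$ for integers $p\ge0$, with equality exactly when $p\in\{1,2\}$. So the roots are the colourings in which each class contains one or two dummy nodes.

Given a root, define a matrix $M$ of order $k$ as follows. For $c<k$, let $M_{jc}$ be half the number of nodes in $\{d_{2c-1},d_{2c}\}$ with colour $j$, and let $M_{jk}=1-\sum_{c<k}M_{jc}$. The entries are non-negative, because no class has more than two dummy nodes. All rows and the first $k-1$ columns sum to one, so $M$ is doubly stochastic.

If $v\in V$ has colour $j$, the map assigns to $v$ the $j$th row of $M$. By the Birkhoff–von Neumann theorem, $M$ is a convex combination of permutation matrices. Each permutation relabels the clusters of $G$ and leaves $y$ unchanged. Hence the image of the root lies in $P^{xy}(G,k)$.

Conversely, extend any colouring of $G$ by giving $d_i$ the colour $\lceil i/2\rceil$. This is a root for which $M$ is the identity, so the map is onto. $\square$

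### 3.3 From a facet to the whole polytope

The passage to a face can be avoided altogether, but in general only at exponential cost.

**Theorem 3** *Let $k\ge3$.*

*(a) There is a constant $\gamma_k>0$ with the following property. If $G$ has maximum degree $\Delta$ and $P^{xy}(G,k)$ is an affine image of $P^y(H,k)$, then $H$ has at least $\exp(\gamma_k\Delta)$ nodes.*

*(b) For every $G$, the polytope $P^{xy}(G,k)$ is an affine image of $P^y(K_N,k)$, where $N=k^{1+\lceil n\log_2k\rceil}$.*

*In particular, for fixed $k$ and $G=K_n$, the least possible number of nodes is $2^{\Theta(n)}$.*

**Proof.** Part (a) is proved in Appendix B. For (b), let $\ell=\lceil n\log_2k\rceil$ and identify the nodes of $K_N$ with $\mathbb Z_k^{\ell+1}$. For $a\in\{0,1\}^\ell$, consider the colouring
$$\chi_a(i_0,\dots,i_\ell)=i_0+\sum_{j=1}^\ell a_ji_j\pmod k.$$
If $a_j\ne b_j$, then $(i_0,i_j)\mapsto(\chi_a,\chi_b)$ is a bijection once the other coordinates are fixed. So, for $a\neq b$, each class of $\chi_a$ meets each class of $\chi_b$ in $N/k^2$ nodes. Let $U_a\subset\mathbb R^N$ consist of the vectors that sum to zero and are constant on the classes of $\chi_a$. These subspaces have dimension $k-1$ and are pairwise orthogonal. Let $\Pi_a$ be the orthogonal projector onto $U_a$.

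For $y\in P^y(K_N,k)$, let $Y$ be the symmetric matrix with unit diagonal and off-diagonal entries $y_{ij}$, and let $J$ be the all-ones matrix. The matrix
$$Z(y)=\frac{kY-J}{(k-1)N}$$
has trace one and is positive semidefinite (see [9] or [6, Subsection 2.4]). So the affine functions $f_a(y)=\operatorname{tr}(\Pi_aZ(y))$ are non-negative, and their sum is at most one. At the colouring $\chi_a$ we have $Z=\Pi_a/(k-1)$, and so $f_a=1$.

Since $2^\ell\ge k^n$, we can list the vertices of $P^{xy}(G,k)$ as $p_a$, $a\in\{0,1\}^\ell$, allowing repetitions. The map $y\mapsto p_0+\sum_af_a(y)(p_a-p_0)$ takes $P^y(K_N,k)$ into $P^{xy}(G,k)$ and attains every vertex. $\square$

Part (a) places no restriction on the graph $H$ or on the form of the affine map.

## 4 Implications

We now turn to facets, first for the framed graph and then for the augmented graph of [6]. In this section, $k\ge3$.

### 4.1 A correspondence between facets

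A *neighbour* of $\Phi$ is a facet of $P^y(G^*,k)$ that meets $\Phi$ in a facet of $\Phi$.

**Theorem 4** *Let $a^Tx+b^Ty\le\beta$ define a facet of $\hat P(G,k)$, and let $\theta$ be the least real number for which*
$$\sum_{v\in V}\sum_{c<k}a_{vc}\,y_{vd_c}+\sum_{e\in E}b_ey_e\le\beta+\theta\,\big(y(F)-1\big)\tag{3}$$
*is valid for $P^y(G^*,k)$. Then (3) defines a neighbour of $\Phi$. This gives a bijection between the facets of $P^{xy}(G,k)$ and the neighbours of $\Phi$ other than $y_f\ge0$, $f\in F$.*

**Proof.** Each facet $R$ of $\Phi$ lies in exactly one other facet of $P^y(G^*,k)$, which is found by the usual rotation argument. Let $R$ be defined within $\Phi$ by an affine inequality $g\ge0$, and let $\theta$ be the maximum of $-g/(y(F)-1)$ over the vertices outside $\Phi$. This is the least value for which $g+\theta(y(F)-1)\ge0$ is valid. The resulting inequality is tight on $R$ and at a vertex outside $\Phi$, but not on all of $\Phi$. It therefore defines the other facet through $R$.

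By Theorem 1, the facets of $\Phi$ are of two kinds. The first kind is the product of a facet of $\hat P(G,k)$ with $\Sigma$, and rotation gives (3). The second kind is defined by $g=y_f$ for some $f\in F$, and clearly $\theta\le0$. Give one end of $f$ colour 2 and all other nodes colour 1. Then $y_f=0$, and $y(F)\ge2$ because our frame contains two disjoint 5-cycles. Hence $\theta=0$. $\square$

So each of these neighbours projects to a facet, and each facet of $P^{xy}(G,k)$ arises from exactly one of them. Only one lifting coefficient is involved, although we do not claim that it is easy to compute.

### 4.2 Facets from the augmented graph

The question in [6] has a negative answer. The clique inequality on $\{v,d_1,\dots,d_k\}$ defines a facet of $P^y(G^k,k)$, but it projects to $\sum_cx_{vc}\ge1$, which always holds at equality. For a less degenerate example, the triangle inequality $y_{vd_1}+y_{vd_2}-y_{d_1d_2}\le1$ projects to $x_{v1}+x_{v2}\le1$. When $k\ge4$, this is equivalent to a sum of $k-2\ge2$ non-negativity constraints.

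Both examples use several dummy nodes. With at most one, there is an exact test. We write $G^0=G$, and $V_1,\dots,V_k$ for the classes of a colouring of $G$.

**Lemma 2** *Let $s\in\{0,1\}$, and take an inequality that defines a facet of $P^y(G^s,k)$. Call $\lambda\in\mathbb R^V$ "balanced" if $\lambda(V_{s+1})=\dots=\lambda(V_k)$ for every root of the projected inequality. The projected inequality defines a facet of $P^{xy}(G,k)$ if and only if zero is the only balanced vector.*

**Proof.** We work in $\hat P(G,k)$. A non-zero balanced vector gives the equation $\lambda(V_{k-1})=\lambda(V_k)$, in which $x_{v,k-1}$ has coefficient $2\lambda_v$. Since $k-1>s$, this equation is independent of the projected inequality, and we do not have a facet.

Conversely, suppose that only zero is balanced, and that all roots satisfy
$$\sum_{c<k}\lambda^c(V_c)+b^Ty=\beta .$$
The set of roots is invariant under permutations of the colours $s+1,\dots,k$. For $s<c<k$, exchanging colours $c$ and $k$ shows that $\lambda^c(V_c)=\lambda^c(V_k)$ for every root. By the same invariance, $\lambda^c$ is balanced, and hence zero. The equation therefore involves only variables of $P^y(G^s,k)$, so it is a multiple of the equation of the given facet. $\square$

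Call an inequality *non-trivial* if at least two variables have non-zero coefficients.

**Theorem 5** *The projected inequality defines a facet of $P^{xy}(G,k)$ in each of the following cases.*

*(a) The original inequality defines a facet of $P^y(G^k,k)$ and involves only edges of $G$.*

*(b) It is non-trivial and defines a facet of $P^y(G,k)$, and some node of $G$ is adjacent to all the others.*

*(c) It is non-trivial and defines a facet of both $P^y(G^1,k-1)$ and $P^y(G^1,k)$.*

**Proof.** In case (a), the inequality also defines a facet of the projection $P^y(G,k)$. So Lemma 2 applies in all three cases, and we take a balanced vector $\lambda$.

(a) The equation $\sum_v\lambda_vy_{vd_1}=\lambda(V)/k$ holds on the given facet of $P^y(G^k,k)$. It shares no variable with the inequality, so $\lambda=0$.

For the other two cases, observe that the variables on a star take all 0-1 patterns, provided there are at least two colours. Hence a facet supported on a star is given by a bound on one variable. It follows that an equation supported on a star that holds on a non-trivial facet has all coefficients zero.

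(b) Let $u$ be adjacent to all other nodes. All roots satisfy $\lambda_u+\sum_{v\ne u}\lambda_vy_{uv}=\lambda(V)/k$. Thus $\lambda_v=0$ for $v\ne u$, and then $\lambda_u=\lambda_u/k$ gives $\lambda=0$.

(c) Regard a root with $k-1$ colours as a root with $k$ colours, in which $d_1$ has colour 1 and $V_k$ is empty. Then $\lambda(V_c)=0$ for all $c\ge2$. So $\sum_v\lambda_vy_{vd_1}=\lambda(V)$ holds on the facet of $P^y(G^1,k-1)$, and $\lambda=0$. $\square$

In particular, every non-trivial facet of $P^y(K_n,k)$ gives a facet of $P^{xy}(K_n,k)$. This is an analogue of the lifting theorems in [2, 5].

The hypothesis on $G$ in (b) cannot simply be dropped. If $G$ is a $k$-frame, then $y(E)\ge1$ defines a facet of $P^y(G,k)$, since its roots give all the unit vectors. The incidence vector of $\{d_1,\dots,d_k\}$ is balanced, so the inequality does not define a facet of $P^{xy}(G,k)$.

## 5 Concluding Remarks

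For fixed $k\ge3$, one is the least codimension at which every node-and-edge polytope can be obtained from the edge-only polytope of a graph with polynomially many nodes.

Three questions remain. Theorem 3 leaves a large gap for graphs of bounded degree, even for paths. We do not know whether the hypothesis on $k-1$ colours in Theorem 5(c) is needed. Finally, our frames are probably far from the smallest possible, and smaller ones would make the facets (3) easier to study.

## References

[1] S. Aaronson, A. Ambainis, J. Iraids, M. Kokainis & J. Smotrovs (2016) Polynomials, quantum query complexity, and Grothendieck's inequality. In *Proc. 31st Conference on Computational Complexity*.

[2] H.-J. Bandelt, M. Oosten, J.H.G.C. Rutten & F.C.R. Spieksma (1999) Lifting theorems and facet characterization for a class of clique partitioning inequalities. *Oper. Res. Lett.*, 24, 235–243.

[3] S. Chopra & M.R. Rao (1993) The partition problem. *Math. Program.*, 59, 87–115.

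[4] C. De Simone (1990) The cut polytope and the Boolean quadric polytope. *Discr. Math.*, 79, 71–75.

[5] C. De Simone (1990) Lifting facets of the cut polytope. *Oper. Res. Lett.*, 9, 341–344.

[6] J. Fairbrother & A.N. Letchford (2017) Projection results for the k-partition problem. *Discr. Optim.*, 26, 97–111.

[7] R. Fakhimi, H. Validi, I.V. Hicks, T. Terlaky & L.F. Zuluaga (2023) On relaxations of the max k-cut problem formulations. arXiv:2308.01361.

[8] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary & R. de Wolf (2015) Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62, article 17.

[9] A. Frieze & M. Jerrum (1997) Improved approximation algorithms for max k-cut and max bisection. *Algorithmica*, 18, 67–81.

[10] D. Greenwell & L. Lovász (1974) Applications of product colouring. *Acta Math. Acad. Sci. Hungar.*, 25, 335–340.

[11] I. Kerenidis & R. de Wolf (2004) Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. Syst. Sci.*, 69, 395–420.

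[12] A. Nayak (1999) Optimal lower bounds for quantum automata and random access codes. In *Proc. 40th FOCS*, pp. 369–376.

[13] G. Pisier (2012) Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 237–323.

[14] J.A. Tropp (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

[15] G. Wang & H. Hijazi (2020) Exploiting sparsity for the min k-partition problem. *Math. Program. Comput.*, 12, 109–130.

## A Proof of Lemma 1

**Step 1: links.** Take a 5-cycle $a_1,\dots,a_5$, a node $u$ adjacent to $a_1,a_2$, and a node $v$ adjacent to $a_3,a_4,a_5$. Add a clique $Q$ of $k-3$ nodes, each adjacent to all seven of these. We call the result a *link* between $u$ and $v$. No proper colouring gives $u$ and $v$ the same colour, since only two colours would remain for the 5-cycle.

We claim that any two distinct colours for $u$ and $v$ extend to a proper colouring and, for each edge $e$, to a colouring whose only bad edge is $e$. As colours can be permuted, it suffices to find such colourings in which $u$ and $v$ differ. Colour $u$ with 1, $v$ with 2 and $Q$ with $4,\dots,k$, and use the following table.

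| bad edge | none | $a_1a_2$ | $a_2a_3$ | $a_3a_4$ | $ua_1$ | $va_3$ | $va_4$ |
|---|---|---|---|---|---|---|---|
| colours of $a_1,\dots,a_5$ | 23131 | 22131 | 23313 | 23113 | 12313 | 23231 | 23121 |

The symmetry $a_1\leftrightarrow a_2$, $a_3\leftrightarrow a_5$ covers the other edges that avoid $Q$. For an edge $\{q,z\}$ with $q\in Q$, start from the proper colouring and give $z$ the colour of $q$. Since $q$ was alone in its class, this creates just one bad edge, and $u$ and $v$ still differ.

**Step 2: separating the dummy nodes.** Form $\Gamma_0$ by placing two links between each pair of nodes in $\{d_1,\dots,d_s\}$, all links being otherwise disjoint. Let its edges be $e_1,\dots,e_r$. The number $r$ is even and is $O(k^4)$.

If a colouring has at most one bad edge, then each pair retains a properly coloured link, so $d_1,\dots,d_s$ have distinct colours. Moreover, by Step 1, each $e_i$ is the only bad edge of some colouring of $\Gamma_0$.

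**Step 3: completion to a critical graph.** Add a disjoint clique $p_1,\dots,p_k$. By a *node with list* $L\subseteq[k]$, we mean a new node joined to $p_c$ for all $c\notin L$. Now add the following.

- An odd cycle $t_0,t_1,\dots,t_r$, where $t_0$ has list $\{2,3\}$ and the other nodes have list $\{1,2,3\}$.
- For each $i\in[r]$, each end $w$ of $e_i$ and each colour $c\ne1$, a path $w,z,z',t_i$. Here $z$ has list $\{c,c'\}$ and $z'$ has list $\{c',1\}$, for some chosen $c'\notin\{1,c\}$.

Call the result $\Gamma_1$. It has $O(k^5)$ nodes.

Suppose that $p_c$ has colour $c$ for all $c$. The path just described can be properly coloured unless $w$ has colour $c$ and $t_i$ has colour 1. Indeed, in that case both $z$ and $z'$ are forced to take $c'$. Otherwise, we can give $z$ colour $c$ or give $z'$ colour 1, and the other node then has a colour available.

In a proper colouring of $\Gamma_1$, normalised as above, the odd cycle would force some $t_i$ with $i\ge1$ to have colour 1. Both ends of $e_i$ would then have colour 1, a contradiction.

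On the other hand, $\Gamma_1-e_i$ has a proper colouring for each $i$. Colour $\Gamma_0$ so that $e_i$ is its only bad edge, with both ends of colour 1. Give $t_i$ colour 1, colour the rest of the cycle alternately 2 and 3, and extend along the paths.

Let $\Gamma$ be a minimal subgraph of $\Gamma_1$ with no proper colouring. It is critical and contains every $e_i$, so it contains $\Gamma_0$. By Step 2, it is an $s$-frame. $\square$

## B Proof of Theorem 3(a)

The idea is to attach a weighting of the nodes of $H$ to a node $u$ of $G$. We show that the colour of each neighbour of $u$ is detected by quadratic forms that are bounded with respect to this one weighting. The matrix Hoeffding inequality then limits the number of neighbours. All constants implied by $O(\cdot)$ depend on $k$ alone.

### B.1 Preliminaries

Let the node set of $H$ be $[N]$. Much as in [9], represent colour $z$ by the vector $\xi_z\in\mathbb R^k$ that has $1-1/k$ in position $z$ and $-1/k$ elsewhere. Then $\langle\xi_z,\xi_{z'}\rangle+1/k$ indicates whether $z=z'$. Also, $\langle g,\xi_z\rangle=g(z)$ for any vector $g$ whose entries sum to zero.

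We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The simplex $S=\operatorname{conv}\{\xi_1,\dots,\xi_k\}$ lies in the unit ball. It contains $0$ and $\pm\eta$, where $\eta=\xi_1/(k-1)$.

For $w,w'\in(\mathbb R^k)^N$, a matrix $M$ of order $N$ and weights $\mu$, put
$$(Mw)_i=\sum_jM_{ij}w_j,\qquad M[w,w']=\sum_{i,j}M_{ij}\langle w_i,w'_j\rangle,\qquad\|w\|_\mu^2=\sum_i\mu_i|w_i|^2 .$$
For $A\subseteq[N]$, let $w_A$ be $w$ with the components outside $A$ set to zero. Let $\|M\|_A$ be the maximum of $|s^TMt|$ over $s,t\in[-1,1]^N$ supported on $A$.

Each coordinate $x_{vc}$ or $y_{uv}$ of the given affine map, as a function of the colouring $w$ of $H$, has the form
$$f(w)=f(0)+\tfrac12M[w,w],\tag{4}$$
where $M$ is symmetric with zero diagonal. We use (4) to define these functions for all $w$. They are affine in each $w_i$ separately, so $(x(w),y(w))\in P^{xy}(G,k)$ for every $w\in S^N$. Since the map is onto, each vertex of $P^{xy}(G,k)$ is the image of a colouring.

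**Lemma 3** *Let $A\subseteq[N]$ be non-empty.*

*(i) Let $f$ have the form (4), and let $\phi\in S^N$. If $|f(w)|\le\omega$ for all $w\in S^N$ that agree with $\phi$ outside $A$, then $\|M\|_A=O(\omega)$.*

*(ii) Let $M^1,\dots,M^k$ be symmetric, with $\|M^c\|_A\le\omega$. There is a strictly positive probability vector $\mu$ on $A$ such that, for all $c$ and all $w,w'$ supported on $A$,*
$$|M^c[w,w']|\le O(\omega)\|w\|_\mu\|w'\|_\mu,\qquad\sum_{i\in A}\frac{|(M^cw)_i|^2}{\mu_i}\le O(\omega^2)\|w\|_\mu^2 .$$

**Proof.** (i) Let $\psi=\phi-\phi_A$. For $s\in[-1,1]^N$ supported on $A$, write $s\eta=(s_i\eta)_i$. Then
$$f(\psi+s\eta)+f(\psi-s\eta)-2f(\psi)=|\eta|^2\,s^TMs ,$$
so $|s^TMs|=O(\omega)$. Applying this to $(s\pm t)/2$ and subtracting bounds $s^TMt$.

(ii) Let $\mu$ be the average of the uniform vector and the $2k$ probability vectors supplied by Grothendieck's theorem. Apply that theorem in each coordinate of $\mathbb R^k$, and use Cauchy–Schwarz, to get the first bound. The second follows on taking $w'_i=(M^cw)_i/\mu_i$ for $i\in A$. $\square$

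For a matrix $g$ of order $k$ with rows $g^1,\dots,g^k$, define
$$\Theta_c(g)=|g^c|^2-|g|^2/k .$$
Note that $\sum_c\Theta_c(g)=0$.

**Lemma 4** *Suppose that $g$ has zero row and column sums, and that every row other than row $c$ attains its minimum in column $z^*$. Then $\Theta_c(g)\ge0$. Moreover, there are $t\ge0$ and a permutation $\sigma$ of $[k]$, with $\sigma(c)=z^*$, such that*
$$|g^b-t\,\xi_{\sigma(b)}|=O\big(\sqrt{\Theta_c(g)}\big)\qquad(b\in[k]).$$

**Proof.** Let $B$ be the non-negative matrix of order $k-1$ with entries $B_{bz}=g^b(z)-g^b(z^*)$, for $b\ne c$ and $z\ne z^*$. Let $r_b$ and $s_z$ be its row and column sums, and let $t$ be the mean of the $s_z$. The zero-sum conditions give
$$|g^b|^2=\sum_zB_{bz}^2-\frac{r_b^2}k\quad(b\ne c),\qquad|g^c|^2=\sum_zs_z^2-\frac{(k-1)^2t^2}k .$$
Substituting, we obtain
$$k^2\Theta_c(g)=(k-1)^2\sum_z(s_z-t)^2+(k-1)\Big(\sum_zs_z^2-|B|^2\Big)+\Big(\sum_br_b^2-|B|^2\Big).$$
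All three terms are non-negative. Put $\delta=k\sqrt{\Theta_c(g)}$. The first term shows that $|s_z-t|\le\delta$. The other two show that no row or column of $B$ has two entries exceeding $\delta$.

If $t\le k\delta$, then $g=O(\delta)$, and any $\sigma$ with $\sigma(c)=z^*$ will do.

Otherwise, each column sum exceeds $(k-1)\delta$, so each column has exactly one entry exceeding $\delta$. These entries lie in distinct rows, say in the positions $(b,\sigma(b))$, and each equals $t+O(\delta)$. Hence $g^b=t\xi_{\sigma(b)}+O(\delta)$ for $b\ne c$. The case $b=c$ follows because $\sum_bg^b=0=\sum_z\xi_z$. $\square$

### B.2 Detecting the colour of a neighbour

Fix a node $u$ of $G$ of degree $\Delta$; we may assume that $\Delta\ge1$. The functions $x_{u1},\dots,x_{uk}$ take values in $[0,1]$ on $S^N$. Let $\mu$ be the probability vector on $[N]$ that Lemma 3 provides for their matrices.

**Lemma 5** *For each neighbour $v$ of $u$, there are symmetric matrices $M_{v1},\dots,M_{vk}$ with sum zero, such that $|M_{vc}[w,w]|\le O(1)\|w\|_\mu^2$ for all $w$, and*
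$$M_{vc}[\phi,\phi]\ge1/12\quad\text{for every colouring $\phi$ of $H$ with }x_{vc}(\phi)=1 .$$

**Proof.** Let $X^b$ and $Y$ be the matrices of $x_{vb}$ and $y_{uv}$ in (4). By (1), and Lemma 3(i) with $\omega=0$, we have $\sum_bX^b=0$. Let $\mu'$ be the probability vector on $[N]$ that Lemma 3 provides for $X^1,\dots,X^k$. For a number $\varepsilon\in(0,1)$, put
$$A=\{i:\mu_i<\varepsilon^2\mu'_i\},\qquad C=[N]\setminus A .$$
We fix $\varepsilon$ in Step 4, and until then no implied constant depends on it. If $A$ is empty, all sums over $A$ below are zero and no weights on $A$ are needed.

**Step 1: the functions $x_{vb}$ are almost affine in $w_A$.** Fix $b$, and take a colouring $\psi$ with $x_{ub}(\psi)=1$. If $w\in S^N$ agrees with $\psi$ on $C$, then $\|\psi-w\|_\mu\le2\varepsilon$. Writing $M$ for the matrix of $x_{ub}$, we get
$$1-x_{ub}(w)=\tfrac12M[\psi-w,\psi+w]=O(\varepsilon).$$
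By (2), $|y_{uv}(w)-x_{vb}(w)|=O(\varepsilon)$, so $\|Y-X^b\|_A=O(\varepsilon)$ by Lemma 3(i). This holds for every $b$. Since $X^b=\frac1k\sum_{b'}(X^b-X^{b'})$, it follows that $\|X^b\|_A=O(\varepsilon)$.

Let $\mu''$ be the resulting probability vector on $A$ from Lemma 3(ii). Put $\nu_i=\mu'_i+\mu''_i$ for $i\in A$, so that $\sum_{i\in A}\nu_i\le2$. For $i\in A$, let $g_i$ and $h_i$ be the matrices of order $k$, depending on $w$, with rows
$$g_i^b=(X^bw)_i,\qquad h_i^b=(X^bw_C)_i .$$
By the choice of $\mu'$, we have for all $w$
$$\sum_{i\in A}|h_i|^2/\nu_i\le O(1)\|w_C\|_{\mu'}^2 .\tag{5}$$
By the choice of $\mu''$, we have for $w\in S^N$
$$\sum_{i\in A}|g_i-h_i|^2/\nu_i=O(\varepsilon^2),\tag{6}$$
$$x_{vb}(w)=x_{vb}(w_C)+\sum_{i\in A}\langle h_i^b,w_i\rangle+O(\varepsilon).\tag{7}$$
Define
$$Q_c(w)=x_{vc}(w_C)-1/k,\qquad R_c(w)=\sum_{i\in A}\Theta_c(h_i)/\nu_i .$$

**Step 2: the structure at a colouring with $x_{vc}=1$.** Let $\phi=(\xi_{z_i})_i$ be such a colouring. In this step and the next, $g_i$ and $h_i$ are evaluated at $\phi$. Each $g_i$ has zero row and column sums.

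For $b\ne c$ we have $x_{vb}(\phi)=0$. Giving node $i$ the colour $z$ changes $x_{vb}$ by $g_i^b(z)-g_i^b(z_i)$, which must therefore be non-negative. So Lemma 4 applies to $g_i$. It gives $t_i\ge0$ and a permutation $\sigma_i$ with $\sigma_i(c)=z_i$. Put
$$\tau=\sum_{i\in A}t_i,\qquad\rho=\Big(\sum_{i\in A}\Theta_c(g_i)/\nu_i\Big)^{1/2}.$$

We have $|\Theta_c(g)-\Theta_c(h)|=O\big(|g-h|\,|h|+|g-h|^2\big)$. So (5), (6) and Cauchy–Schwarz give
$$R_c(\phi)=\rho^2+O(\varepsilon).\tag{8}$$
Similarly, Lemma 4, (6) and Cauchy–Schwarz give
$$\sum_{i\in A}|h_i^b-t_i\xi_{\sigma_i(b)}|=O(\varepsilon+\rho)\qquad(b\in[k]).\tag{9}$$
Substituting (9) into (7), with $b=c$ and $w=\phi$, yields
$$Q_c(\phi)=(1-1/k)(1-\tau)+O(\varepsilon+\rho).\tag{10}$$

**Step 3: merging two colours bounds $\tau$.** Put $m_i^b=\frac1k\sum_{j\in C}X^b_{ij}$. Then $\sum_bm_i^b=0$ and
$$h_i^b(z)=\sum_{j\in C:\,z_j=z}X^b_{ij}-m_i^b .$$
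Take distinct colours $p$ and $q$. Obtain $\phi'$ from $\phi$ by giving colour $p$ to all nodes of colour $q$. This replaces $h_i^b(p)$ by $h_i^b(p)+h_i^b(q)+m_i^b$, and leaves $h_i^b(z)$ unchanged for $z\notin\{p,q\}$.

For each $b$, let $A_b=\{i\in A:\sigma_i(b)\notin\{p,q\}\}$. Define a colouring $w^b$ that agrees with $\phi'$ on $C$, uses colour $p$ on $A_b$, and uses a colour outside $\{p,q\}$ on $A\setminus A_b$. *This is where $k\ge3$ is needed.* By (7) and (9),
$$0\le x_{vb}(w^b)=x_{vb}(\phi'_C)+\sum_{i\in A_b}\Big(m_i^b-\frac{2t_i}k\Big)-\sum_{i\in A\setminus A_b}\frac{t_i}k+O(\varepsilon+\rho).$$
Each $i\in A$ lies in $A_b$ for exactly $k-2$ values of $b$. Summing over $b$ and using (1), we get
$$2(1-1/k)\,\tau\le1+\sum_b\sum_{i\in A_b}m_i^b+O(\varepsilon+\rho).$$

Now average over all choices of $(p,q)$. For each $i$ and $b$, the condition $i\in A_b$ holds for a fraction $(k-2)/k$ of the choices. Since $\sum_bm_i^b=0$, the double sum averages to zero. Hence $(1-1/k)\tau\le1/2+O(\varepsilon+\rho)$.

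Combine this with (8), (10) and the fact that $1/2-1/k\ge1/6$. We find a constant $K\ge1$, depending only on $k$, such that
$$Q_c(\phi)\ge1/6-K(\varepsilon+\rho),\qquad R_c(\phi)\ge\rho^2-K\varepsilon .$$

**Step 4: the matrices.** Fix $\varepsilon=1/\big(24(K+6K^3)\big)$. Since $6K^2\rho^2-K\rho\ge-1/24$, we have
$$Q_c(\phi)+6K^2R_c(\phi)\ge1/6-1/24-1/24=1/12 .$$

Each $|h_i^b|^2$ is a linear combination of the products $\langle w_j,w_l\rangle$, and therefore so is $R_c(w)$. We may thus define a symmetric matrix $M_{vc}$ by
$$M_{vc}[w,w]=\frac{k\,x_{vc}(0)-1}{k-1}\,\|w\|_\mu^2+\tfrac12X^c[w_C,w_C]+6K^2R_c(w).$$
Every colouring has $\|w\|_\mu^2=1-1/k$, so on colourings this expression equals $Q_c+6K^2R_c$. Each of its three terms sums to zero over $c$.

Finally, by the choice of $\mu'$ and (5), the expression is $O(\|w\|_\mu^2+\|w_C\|_{\mu'}^2)$ in absolute value. The definition of $C$ gives $\|w_C\|_{\mu'}^2\le\varepsilon^{-2}\|w\|_\mu^2$, and $\varepsilon$ depends only on $k$. $\square$

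### B.3 Completing the proof

Let $\Lambda=\operatorname{diag}(\mu)$ and $B_{vc}=\Lambda^{-1/2}M_{vc}\Lambda^{-1/2}$. By Lemma 5, $\sum_cB_{vc}=0$ for each neighbour $v$ of $u$. Moreover, each $B_{vc}$ has spectral norm at most some $L>0$ that depends only on $k$.

Choose any colours $c_v$ for the $\Delta$ neighbours of $u$. Some colouring $\phi$ of $H$ satisfies $x_{v,c_v}(\phi)=1$ for all of them at once. Therefore
$$\Delta/12\le\sum_vM_{v,c_v}[\phi,\phi]\le\lambda_{\max}\Big(\sum_vB_{v,c_v}\Big)\,\|\phi\|_\mu^2 .$$
As $\|\phi\|_\mu\le1$, this eigenvalue is at least $\Delta/12$ for every choice of colours.

Now choose the $c_v$ independently and uniformly at random. The matrices $B_{v,c_v}$ are independent with mean zero, so the matrix Hoeffding inequality gives
$$1\le N\exp\big(-\Delta/(1152L^2)\big).$$
This proves Theorem 3(a), with $\gamma_k=1/(1152L^2)$. $\square$
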